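# Rigidity of Hyperplane Support on the Space of Boundaries in Optimal Control

Claude

*Autonomous unpublished manuscript*

The minimum cost of a relaxed control problem with compact control set is a convex function on a linear space of boundaries. We ask when it has a nonvertical supporting hyperplane at every point. If the velocity sets have interior and the state dimension is at least two, this happens only for null Lagrangians. For every other such problem, some boundary with $C^\infty$ density has no supporting hyperplane, continuous or not, and no real-valued Kantorovich potentials. In dimension one the Lagrangian must be affine in the velocity, and this suffices when its coefficients are Lipschitz. For distributions prescribed at two fixed times, and a bounded lower semicontinuous convex cost of the displacement on a convex body of dimension at least two, support everywhere holds only for affine costs. Strictly feasible boundaries always have bounded verification functions.

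## 1. Introduction

Lewis [1] proposed reading the optimality conditions of dynamic programming as the statement that a convex set has a supporting hyperplane. The set is the epigraph of $q$, the least cost of a flow with a given boundary. A boundary is a terminal distribution minus an initial one, and a supporting hyperplane is a single certificate for all the trajectories of an optimal flow.

Two existence statements appear in [1]. The first is that Lipschitz continuity of the point-to-point value function passes to $q$, and so produces continuous hyperplanes. The second, suggested in its closing section, is that without this hypothesis one still has a hyperplane, possibly discontinuous.

This is also the question of attainment in Kantorovich duality, for a cost that is infinite on unreachable pairs. Finite-valued Borel costs have real potentials [4]. For costs taking the value $+\infty$ there are individual counterexamples [3, 5], sufficient conditions for Lorentzian and relativistic costs [5, 6], and a criterion for a given set of pairs [8]. For the constrained quadratic cost, optimal maps were constructed without potentials in [7]. To our knowledge, the problems for which the dual is always attained have not been identified. We identify them in two settings.

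**Nonlinear problems whose velocity sets have interior** (Theorem 4.1). The function $q$ is continuous only for null Lagrangians. Discontinuous hyperplanes add no further examples when the state dimension is at least two. In dimension one they add the Lagrangians affine in the velocity with Lipschitz coefficients, and no Lagrangian that is not affine.

**Convex displacement costs at two fixed times** (Theorem 5.1). Let the cost be bounded, lower semicontinuous and convex on a convex body of dimension at least two. The dual is attained for all smooth marginals if and only if the cost is affine. This covers the costs of linear systems with state-independent running cost whose reachable sets have interior.

In these settings, then, the known counterexamples are the rule, and both statements of [1] fail. Theorem 3.3 gives a hypothesis on the boundary under which a bounded verification function does exist, for arbitrary continuous data. Section 6 shows that the main theorem of [1], which concerns a single initial point, is also false for merely continuous dynamics.

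Potentials are built from chains as in Rockafellar [9], and our obstructions are failures of the path boundedness of [8]. The use of Green's theorem for planar problems goes back to Miele [10]. Appendix II adapts the stress argument for convex polygons from rigidity theory [11].

## 2. Problem Formulation and Existing Results

Let $A\subset\mathbb R^{n+1}$ be a closed cube, with points $y=(x,t)$. Let $\Omega$ be compact, and let $f$ and $l$ be continuous on $\mathbb R^{n+1}\times\Omega$. For $a,b\in A$, let $\eta(a,b)$ be the minimum of
$$\int\!\!\int_\Omega l(x(t),t,u)\,d\mu_t(u)\,dt\qquad\text{subject to}\qquad \dot x(t)=\int_\Omega f(x(t),t,u)\,d\mu_t(u),$$
over relaxed trajectories running in $A$ from $a$ to $b$. Put $\eta(a,a)=0$, and $\eta(a,b)=+\infty$ if there is no such trajectory.

By the usual compactness of relaxed controls, $\eta$ is lower semicontinuous and $R=\{\eta<\infty\}$ is compact. Also $|\eta|\le H$ on $R$ for some constant $H$, and $\eta$ satisfies the triangle inequality.

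A *plan* for two finite measures $\beta_0,\beta_1$ is a measure on $R$ having them as marginals. Let $Q(\beta_0,\beta_1)$ be the least value of $\int\eta\,d\pi$ over plans, or $+\infty$ if there is none.

**Lemma 2.1.** *$Q(\beta_0,\beta_1)$ depends only on $\beta_1-\beta_0$.*

*Proof.* $Q$ is sublinear and weakly lower semicontinuous, and gluing plans gives the triangle inequality. Hence $Q(\beta_0+\gamma,\beta_1+\gamma)\le Q(\beta_0,\beta_1)$. Replacing one copy of $\beta_0$ by $\beta_1$ at a time gives
$$Q(N\beta_0+\gamma,N\beta_1+\gamma)\le N\,Q(\beta_0+\gamma,\beta_1+\gamma).$$
Divide by $N$ and let $N\to\infty$. ∎

A *boundary* is a signed measure $\rho=\beta_1-\beta_0$ on $A$ of total mass zero. Its *modulus* is the mass of its positive part. Its norm $|\rho|$ is the supremum of $\int\psi\,d\rho$ over 1-Lipschitz $\psi$. We set
$$q(\rho)=Q(\beta_0,\beta_1),\qquad \Sigma_{\mathscr C}=\{\rho:q(\rho)<\infty\}.$$
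Feasible generalized flows are mixtures of trajectories ([2]; see [1, Sect. 3]), so this is the function $q$ of [1]. There the cone $\Sigma_{\mathscr C}$ is truncated at modulus 2. By homogeneity, this does not affect support at boundaries of smaller modulus.

**Definition 2.2.** Let $\rho=\beta_1-\beta_0\in\Sigma_{\mathscr C}$.

(i) A *supporting hyperplane* at $\rho$ is a linear functional $F$ on boundaries with $F\le q$ and $F(\rho)=q(\rho)$. Continuity is not required. Vertical hyperplanes, which do not involve the cost, are excluded.

(ii) A *verification function* for $\rho$ is a bounded Borel function $\psi$ on $A$ with $\psi(b)-\psi(a)\le\eta(a,b)$ everywhere and $\int\psi\,d\rho=q(\rho)$.

(iii) *Potentials* for $(\beta_0,\beta_1)$ are real functions $\varphi,\psi$, defined on sets of full $\beta_0$- and $\beta_1$-measure, such that $\psi(b)-\varphi(a)\le\eta(a,b)$ on the product of these sets, with equality almost everywhere for some plan. No integrability is required.

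A verification function yields both a supporting hyperplane and potentials. The inequality in (ii) is the integrated Hamilton–Jacobi–Bellman inequality.

A *chain* in a set $\Gamma\subset R$ is a sequence $p_i=(a_i,b_i)\in\Gamma$, $1\le i\le m$, with $(a_i,b_{i+1})\in R$. Its weight is
$$w=\sum_{i=1}^{m-1}\big[\eta(a_i,b_{i+1})-\eta(a_{i+1},b_{i+1})\big].$$
We use the following theorem of Ambrosio and Pratelli [3], valid for lower semicontinuous costs bounded below.

**Proposition 2.3.** *An optimal plan of finite cost is concentrated on a Borel set $\Gamma$ in which every chain with $p_m=p_1$ has nonnegative weight.*

By Lusin's theorem we may take $\Gamma$ to be a countable union of compact sets, on each of which $\eta$ is continuous.

## 3. Chains and Ladders in the Space of Boundaries

Call $\eta$ *additive* if $\eta(y_0,y_2)=\eta(y_0,y_1)+\eta(y_1,y_2)$ whenever the right side is finite.

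**Proposition 3.1.** *If $\eta$ is not additive, then $q$ is discontinuous on the boundaries in $\Sigma_{\mathscr C}$ of modulus at most 2, and some boundary has no continuous verification function.*

*Proof.* Take $y_0,y_1,y_2$ with $\eta(y_0,y_2)<\eta(y_0,y_1)+\eta(y_1,y_2)<\infty$. Let $z_k\to y_1$ be interior points of an optimal trajectory from $y_1$ to $y_2$. Then $\eta(z_k,y_2)\to\eta(y_1,y_2)$, and $y_1$ cannot be reached from $z_k$. Thus
$$\rho_k=\delta_{y_1}+\delta_{y_2}-\delta_{y_0}-\delta_{z_k}$$
has only one plan. We get $\rho_k\to\delta_{y_2}-\delta_{y_0}$, while $q(\rho_k)\to\eta(y_0,y_1)+\eta(y_1,y_2)$.

The boundary $\sum 2^{-k}\rho_k$ also has only one plan. A verification function for it satisfies $\psi(y_1)-\psi(y_0)=\eta(y_0,y_1)$ and $\psi(y_2)-\psi(z_k)=\eta(z_k,y_2)$. Continuity would give $\psi(y_2)-\psi(y_0)>\eta(y_0,y_2)$. ∎

For $\dot x=u$, $|u|\le1$, $l=u^2$, we have $\eta=(x_1-x_0)^2/(t_1-t_0)$. This is Lipschitz on $R$ and not additive, so the passage from $\eta$ to $q$ in [1, Sect. 3] is not valid.

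**Lemma 3.2.** *Let $\Gamma$ be as in Proposition 2.3. If the weights of chains in $\Gamma$ are bounded below, then $\rho$ has a verification function.*

*Proof.* Let $\psi(z)$ be the infimum of the numbers $\eta(z_0,z)$ and
$$\eta(z_0,b_1)-\eta(a_1,b_1)+w+\eta(a_m,z),$$
over all $z_0\in A$ and all chains. Then $\psi\le0$ and $\psi$ is bounded below. The sets $\{\psi<r\}$ are $\sigma$-compact, so $\psi$ is Borel.

The triangle inequality gives $\psi(b)-\psi(a)\le\eta(a,b)$. If $(a,b)\in\Gamma$, appending this pair to the competitors for $\psi(b)$ gives $\psi(a)\le\psi(b)-\eta(a,b)$. Integrate against the optimal plan. ∎

Say that $(\beta_0,\beta_1)$ is *strictly feasible* if it has a plan $\pi'$, not necessarily optimal, such that $R$ contains a neighborhood of $\operatorname{supp}\pi'$ in $\operatorname{supp}\beta_0\times\operatorname{supp}\beta_1$. The next result is related to the existence theorems of [5, 6]. It needs neither connected supports nor absolute continuity.

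**Theorem 3.3.** *If $(\beta_0,\beta_1)$ is strictly feasible, then $\beta_1-\beta_0$ has a verification function.*

*Proof.* Partition the two supports into Borel cells $E_i$ and $G_j$, $N$ in all, so small that $\pi'(E_i\times G_j)>0$ implies $E_i\times G_j\subset R$. Let $\pi$ be optimal, and remove from $\Gamma$ the boxes $E_i\times G_j$ that are $\pi$-null.

Form a directed graph on the cells. It has an edge $E_i\to G_j$ of weight $\pi'(E_i\times G_j)$ and an edge $G_j\to E_i$ of weight $\pi(E_i\times G_j)$, whenever these weights are positive. Inflow equals outflow at each vertex, so each component is strongly connected. Each pair in $\Gamma$ belongs to one component.

If $p,p'$ belong to the same component, a path in the graph gives a chain from $p$ to $p'$ with at most $N$ steps. Its weight is at most $2NH$. By Proposition 2.3, every chain from $p'$ to $p$ has weight at least $-2NH$.

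Given any chain, pass from its first pair to the last pair in the same component, take one more step, and repeat. There are at most $N$ repetitions, so $w\ge-2N(N+1)H$. Apply Lemma 3.2. ∎

We now describe the obstruction to support. The index $*$ is regarded as larger than every integer.

**Definition 3.4.** A *ladder* is a bounded family of closed balls $X_j,Y_j$, $j\in\{1,2,\dots\}\cup\{*\}$, with the following properties.

(a) $X_j\times Y_j\subset R$ for all $j$, and $X_j\times Y_{j+1}\subset R$ for integers $j$.

(b) $(X_j\times Y_i)\cap R=\emptyset$ whenever $i<j$.

(c) Define the *gains*
$$g_j=\inf_{X_{j+1}\times Y_{j+1}}\eta-\sup_{X_j\times Y_{j+1}}\eta .$$
The sums $g_1+\dots+g_{j-1}$ are unbounded above as $j$ runs through the integers with $X_j\times Y_*\subset R$.

**Lemma 3.5.** *If there is a ladder, then there are probability measures $\beta_0,\beta_1$ with compactly supported $C^\infty$ densities that have a plan but no potentials, and such that $\beta_1-\beta_0$ has no supporting hyperplane.*

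*Proof.* Take smooth probability densities $\alpha_j$ on $X_j$ and $\gamma_j$ on $Y_j$. Choose $m_j>0$ with sum one, decreasing so fast that $\beta_0=\sum m_j\alpha_j$ and $\beta_1=\sum m_j\gamma_j$ are smooth. By (a) there is a plan. By (a) and (b), the $X_j$ are disjoint, and so are the $Y_j$.

The ball $Y_1$ can be supplied only from $X_1$, which has the same mass. By induction, every plan is carried by $\bigcup X_j\times Y_j$. Hence $q(\beta_1-\beta_0)=\sum m_jq(\gamma_j-\alpha_j)$.

Suppose $F$ supports at $\beta_1-\beta_0$. Splitting off the $j$th term and using $F\le q$ on both parts gives $F(\gamma_j-\alpha_j)=q(\gamma_j-\alpha_j)$. Therefore
$$F(\alpha_{j+1}-\alpha_j)=F(\gamma_{j+1}-\alpha_j)-F(\gamma_{j+1}-\alpha_{j+1})\le-g_j .$$
Whenever $X_j\times Y_*\subset R$, we get $F(\gamma_*-\alpha_1)\le H-(g_1+\dots+g_{j-1})$. This contradicts (c).

If $\varphi,\psi$ are potentials, choose $(a_j,b_j)\in X_j\times Y_j$ at which equality holds. Then $\varphi(a_{j+1})\le\varphi(a_j)-g_j$, and $\psi(b_*)\le\varphi(a_j)+H$ for the indices in (c). This is the same contradiction. ∎

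Ladders will be built from the following quantity. Let $c$ be convex on a convex body $K$. Let a line with unit direction $\tau$ meet the interior of $K$ and cut the chord $[v_-,v_+]$. For small $\lambda>0$ put
$$u_\pm=v_\pm\mp\tfrac12\lambda\tau,\qquad D_\pm=\frac{c(u_\pm)-c(u_\pm\mp\lambda\tau)}{\lambda}.\tag{3.6}$$
The points $u_\pm$ and $u_\pm\mp\lambda\tau$ are interior to $K$, while $u_\pm\pm k\lambda\tau\notin K$ for $k\ge1$.

As $\lambda\to0$, $D_++D_-$ tends to the total increase of the slope of $c$ along the open chord. We call this limit, which lies in $[0,\infty]$, the *bend* of the chord.

## 4. The Rigidity Theorem

Let $V(y)=\operatorname{co}f(y,\Omega)$. For $v\in V(y)$ let
$$L(y,v)=\min\Big\{\int l(y,u)\,d\mu(u):\ \int f(y,u)\,d\mu(u)=v\Big\},$$
the minimum being over probability measures on $\Omega$. This function is convex and lower semicontinuous in $v$. By measurable selection, $\eta$ is the minimum of $\int L\,dt$.

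We call $L$ a *null Lagrangian* if $L=\phi_t+\phi_x\cdot v$ for some $\phi\in C^1(A)$. In that case all trajectories with the same endpoints have the same value of $\int L\,dt$.

**Theorem 4.1.** *Suppose $V(y)$ has nonempty interior for every $y\in A$.*

*(a) The following are equivalent:*

- *$L$ is a null Lagrangian;*
- *$q$ is Lipschitz on $\Sigma_{\mathscr C}$;*
- *$q$ is continuous on the boundaries in $\Sigma_{\mathscr C}$ of modulus at most 2;*
- *every boundary in $\Sigma_{\mathscr C}$ has a continuous verification function.*

*(b) Suppose $L$ is not null, and either $n\ge2$ or some $L(y,\cdot)$ is not affine. Then there are $C^\infty$ probability densities $\beta_0,\beta_1$, compactly supported in the interior of $A$, that have a plan but no potentials. The boundary $\beta_1-\beta_0$ has no supporting hyperplane.*

*(c) If $n=1$ and $L$ is affine in $v$ with Lipschitz coefficients, then every boundary in $\Sigma_{\mathscr C}$ has a verification function.*

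Let $C(y)$ be the closed cone generated by $V(y)\times\{1\}$, and extend $L$ to it by $\hat L(y,h(v,1))=hL(y,v)$. The following facts are proved in Appendix I.

**Lemma 4.2.** *(i) The conditions $\zeta\in\operatorname{int}C(y)$ and $\zeta\notin C(y)$ are open in $(y,\zeta)$. The function $\hat L$ is continuous where the first holds.*

*(ii) Let $y\in\operatorname{int}A$ and $\zeta\in\operatorname{int}C(y)$. As $h\downarrow0$, $y'\to y$ and $\zeta'\to\zeta$, the segment $[y',y'+h\zeta']$ is eventually a trajectory, and $\eta(y',y'+h\zeta')/h\to\hat L(y,\zeta)$.*

*(iii) If $b$ is reached from $a$ in time $T$, then $\operatorname{dist}(b-a,C(a))=o(T)$ as $T\to0$, uniformly.*

*(iv) Let $\omega$ be a continuous 1-form on a ball, and $O$ a nonempty open set of pairs of vectors. Suppose $\omega$ has zero circulation around every triangle $y,\ y+h\zeta,\ y+h\zeta+h\zeta'$ in the ball with $(\zeta,\zeta')\in O$ and $h>0$. Then $\omega$ is closed, in the sense of distributions.*

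Suppose $L(y,\cdot)$ is affine on $\operatorname{int}V(y)$ for each $y\in\operatorname{int}A$. By (i), convexity and lower semicontinuity, $\hat L(y,\zeta)=\omega(y)\cdot\zeta$ everywhere, for a continuous 1-form $\omega$ on $A$. In this case $L$ is null exactly when $\omega$ is closed.

*Proof of Theorem 4.1(a).* If $L$ is null, then $q(\rho)=\int\phi\,d\rho$ on $\Sigma_{\mathscr C}$, and the other statements follow. By Proposition 3.1, each of those statements makes $\eta$ additive.

Suppose $\eta$ is additive. By Lemma 4.2(ii), $\hat L(y,\cdot)$ is additive on $\operatorname{int}C(y)$, so $\hat L=\omega$. In a small ball, take directions interior to all the cones. Subdivision and Lemma 4.2(ii) give $\eta(a,b)=\int_{[a,b]}\omega$ on segments with these directions. Additivity and Lemma 4.2(iv) now show that $\omega$ is closed. ∎

*Proof of Theorem 4.1(b).* We construct a ladder.

Call $\theta(x,t)=t-p\cdot x$ a *clock* if $|p|\max_{A\times\Omega}|f|<1$. A clock increases along trajectories at a rate bounded below by a positive constant.

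Given a clock, a *lane* is a segment $[y_0,y_0+\xi]\subset\operatorname{int}A$ with $\xi\neq0$ and $\theta(\xi)=0$, together with a vector $\zeta$ and a number $\lambda>0$ such that
$$\zeta,\ \zeta+\lambda\xi\in\operatorname{int}C(y),\qquad \zeta-\lambda\xi\notin C(y)\tag{4.3}$$
at each point $y$ of the segment. Its weight is
$$W=\frac1\lambda\int_0^1\big[\hat L(y_0+r\xi,\zeta+\lambda\xi)-\hat L(y_0+r\xi,\zeta)\big]\,dr .$$

*Step 1: a closed circuit of lanes with negative total weight.* Choose $y^\circ\in\operatorname{int}A$ where $L(y^\circ,\cdot)$ is not affine. If there is no such point, choose $y^\circ$ so that $\omega$ is closed in no neighborhood of it. Fix $e\in\operatorname{int}C(y^\circ)$. Take an open ball $U$ about $y^\circ$, with closure in $\operatorname{int}A$, such that a fixed neighborhood of $e$ lies in $C(y)$ for all $y\in U$.

In the first case, some chord of $V(y^\circ)$ has positive bend for $L(y^\circ,\cdot)$. Choose $\lambda$ in (3.6) with $D_++D_->0$, and use the clock $t$. Go from $y^\circ$ to $y^\circ+\varepsilon(\tau,0)$ with $\zeta=(u_-,1)$, and return with $\zeta=(u_+,1)$. Use the parameter $\lambda/\varepsilon$ in both directions. For small $\varepsilon$ these are lanes in $U$, with total weight $-\varepsilon(D_++D_-)+o(\varepsilon)<0$.

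In the second case $n\ge2$. Every pair of vectors near a given independent pair in $\{t=0\}$ lies in the kernel of some clock. By Lemma 4.2(iv), there is a triangle in $U$, on which a clock is constant, around which $\omega$ has nonzero circulation. Orient it so that the circulation is negative.

Let $\xi$ be the direction of a side and $y$ a point of that side. A line in direction $\xi$ through $\operatorname{int}C(y)$ meets $C(y)$ in a bounded segment. Choosing $\zeta$ near its rear end gives (4.3) near $y$. By compactness each side splits into finitely many lanes. The weight of each is the integral of $\omega$ over it.

In both cases we have a circuit of $m$ lanes, in one level set of $\theta$, with total weight $-G<0$.

*Step 2: discretizing a lane.* For large $N$ put
$$h=\frac1{N\lambda},\qquad a_j=y_0+\frac jN\xi,\qquad b_j=a_j+h\zeta\qquad(0\le j\le N).$$
Let $X_j,Y_j$ be the balls of radius $h^2$ about $a_j,b_j$. Since $b_{j+1}-a_j=h(\zeta+\lambda\xi)$, Lemma 4.2(ii) gives property (a) of a ladder within the lane. It also shows that the gains add up to $-W+o(1)$ as $N\to\infty$.

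Let $a\in X_j$ and $b\in Y_i$ with $i<j$. Then $\theta(b-a)=O(h)$, so a trajectory from $a$ to $b$ would last for time $O(h)$. By Lemma 4.2(iii), $\operatorname{dist}((b-a)/h,C(a))$ would be $o(1)$. But
$$(b-a)/h=\zeta-(j-i)\lambda\xi+o(1).$$
The function $k\mapsto\operatorname{dist}(\zeta-k\lambda\xi,C(a))$ is convex and vanishes at $0$. By (4.3) it is bounded away from zero at $k=1$, and hence for all $k\ge1$. So (b) holds within the lane.

*Step 3: stacking.* Run through the circuit infinitely often, translating the $k$th lane used by $s_ke$, where $0<s_1<s_2<\dots\to s$. Take $s$ so small that translates of the circuit by up to $4se$ stay in $U$. We also require that translates by up to $se$ are still lanes, with weights changed by less than $G/4m$.

Discretize the $k$th lane with an error below $G/4m$ in its total gain. Take its value of $h$ small compared with both $s_k-s_{k-1}$ and $s_{k+1}-s_k$, where $s_0=0$. List all the balls in order.

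Let $a$ lie in the last ball $X$ of lane $k$, and $b$ in the first ball $Y$ of lane $k+1$. Then $b-a$ is $s_{k+1}-s_k$ times a vector close to $e$. Hence $(a,b)\in R$, and the gain at this junction is $O(s_{k+1}-s_k)$. These errors are summable.

On the balls $Y$ of a lane, $\theta$ is smaller than on the balls $X$ of all later lanes. This gives (b). Each round of the circuit gains at least $G/2$, apart from the junctions.

Let $y_0$ be the starting vertex of the circuit. Take for $X_*$ and $Y_*$ small balls about $y_0+2se$ and $y_0+3se$. The clock gives (b) for the index $*$. The ball $Y_*$ is reached from $X_*$ and from the first ball $X$ of every round. Thus (a) and (c) hold, and Lemma 3.5 applies. ∎

*Proof of Theorem 4.1(c).* Now $\eta$ is the minimum of $\int\omega$ over trajectories, and $\omega$ is Lipschitz. Extend $\omega$ to a Lipschitz form on the plane. Take $\Gamma$ as in Proposition 2.3, and fix an optimal trajectory for each of its pairs.

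Call a path *permitted* if it is a finite concatenation of forward trajectories and of reversed subarcs of these optimal trajectories.

A closed permitted path has $\int\omega\ge0$. To see this, suppose it traverses a subarc from $b'$ back to $a'$, on the optimal trajectory for $(a,b)$. Replace the subarc by the route $b'\to b\to a\to a'$ along that trajectory. The integral is unchanged. After all such replacements, the integral is at least the weight of a closed chain. A closed path with no reversed arc is constant, because time increases.

The weight of any chain is the integral of $\omega$ over a permitted path. Prolong this path at both ends by forward trajectories, so that it starts and ends on $\partial A$. Peano's theorem allows this, and the integral changes by a bounded amount.

We next erase loops. Each of the finitely many arcs is injective. Suppose the first $j$ arcs have been reduced to a simple permitted path $P$. Let $z$ be the first point of $P$ lying on arc $j+1$. Keep $P$ up to $z$, followed by arc $j+1$ from $z$ onward. What is discarded is a closed permitted path, so the integral does not increase.

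We finish with a point, or with a simple rectifiable arc in $A$ whose ends lie on $\partial A$. Close the arc by a polygonal path of bounded length outside $A$. This gives a Jordan curve in a fixed square. By Green's theorem, its circulation is bounded in terms of the Lipschitz constant of $\omega$ and the area of the square.

Chain weights are therefore bounded below, and Lemma 3.2 applies. ∎

## 5. Boundaries Carried by Two Instants

The ladders above use infinitely many time levels. In most steering problems the two distributions are given at fixed times $t_0<t_1$. We show that rigidity persists there, although the time direction is no longer available for stacking.

Let $K\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $c$ be bounded, lower semicontinuous and convex on $K$. For a state $a$ at time $t_0$ and a state $b$ at time $t_1$, put
$$\eta(a,b)=c(b-a)\ \text{ if } b-a\in K,\qquad \eta(a,b)=+\infty\ \text{ otherwise}.$$
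After a linear change of the initial coordinates, this is the value function of any system
$$\dot x=P(t)x+g(t,u),\qquad l=l(t,u),$$
with continuous data and no state constraint, whose reachable sets have interior. The number of controls may be smaller than $n$. Examples are $|v|^2$ on a convex body [7] and the relativistic cost $-\sqrt{1-|v|^2}$ on the unit ball [6].

Fix a cube in $\mathbb R^n$, sufficiently large in terms of $K$. Let $\mathscr T$ be the cone of boundaries $\beta_1-\beta_0$ having a plan, with $\beta_i$ carried by this cube at time $t_i$. In this section a supporting hyperplane need only satisfy $F\le q$ on $\mathscr T$. Lemma 3.5 holds with the same proof for balls in the two time slices.

**Theorem 5.1.** *If $n\ge2$, the following are equivalent.*

*(i) $c$ is affine on $K$.*

*(ii) $q$ is Lipschitz on $\mathscr T$.*

*(iii) Every boundary in $\mathscr T$ with $C^\infty$ densities has a supporting hyperplane.*

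*(iv) Every such pair of densities has potentials.*

*If $n=1$ and $c$ is Lipschitz, then (ii)–(iv) always hold.*

For a planar body $K$, write $h_K$ for its support function. The *depth* of a line $\{\nu\cdot v=d\}$, with $|\nu|=1$, is $h_K(\nu)-d$. The key fact, proved in Appendix II, is that a nonaffine convex function has shallow chords whose bend is large compared with their depth.

**Lemma 5.2.** *Let $K\subset\mathbb R^2$ be a convex body whose interior contains the closed disc of radius $2r$ about $0$. Let $c$ be convex, with $c\ge c(0)=0$, and not identically zero on $\operatorname{int}K$. For each $\varepsilon>0$ there is a line $\{\nu\cdot v=d\}$ meeting $\operatorname{int}K$, with $d\ge r$, whose depth $s$ and bend $B$ satisfy*
$$s\le\varepsilon,\qquad B>s/\varepsilon .$$

*Proof of Theorem 5.1.* If (i) holds, there are affine potentials that serve for all boundaries. This gives (ii) and (iv).

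If (ii) holds with constant $k$, then, as in [1],
$$\hat q(\sigma)=\inf_{\sigma'\in\mathscr T}\big[q(\sigma')+k|\sigma-\sigma'|\big]$$
is a finite sublinear extension of $q$. The Hahn–Banach theorem gives (iii).

For $n=1$, extend $c$ to a convex Lipschitz function $\tilde c$ on $\mathbb R$. The monotone coupling minimizes every convex function of $b-a$ [13, Ch. 2]. In particular it minimizes $\operatorname{dist}(b-a,K)$, so it is a plan whenever a plan exists. Hence $q$ agrees on $\mathscr T$ with the unconstrained transport cost for $\tilde c$. That problem has potentials which, after normalization, are uniformly bounded and uniformly Lipschitz on the cube. This gives (ii)–(iv).

It remains to construct a ladder when $n\ge2$ and $c$ is not affine.

*Step 1: normalization.* By convexity and lower semicontinuity, $c$ is not affine on $\operatorname{int}K$. Reflect and translate $K$, and subtract an affine function from $c$. These operations do not affect (iii) or (iv), and they let us assume
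$$\eta(a,b)=c(a-b),\qquad 0\in\operatorname{int}K,\qquad c\ge c(0)=0 .$$
Thus $b$ is reached exactly from the *tile* $b+K$.

Choose a plane through $0$ containing an interior point of $K$ where $c>0$. Until Step 4 we work in this plane, and $K$ denotes its section. Let $r$ be as in Lemma 5.2. Constants below depend only on $r$ and on the diameter of $K$.

Put $\varepsilon_k=4^{-k}\varepsilon$, with $\varepsilon$ small. By Lemma 5.2 and passage to a subsequence, there are lines with data $(\nu_k,d_k,s_k,B_k)$ and a unit vector $\nu$ such that
$$s_k\le\varepsilon_k,\qquad B_k>s_k/\varepsilon_k,\qquad |\nu_k-\nu|\le\varepsilon_k .$$
Let $\tau_k$ be the direction of the $k$th line. Choose an integer $N_k$ so that (3.6), with $\lambda=1/N_k$, gives $D_++D_-\ge s_k/\varepsilon_k$.

*Step 2: passes.* Let $a$ be the last source point constructed, initially $0$. A *pass* along line $k$, with sign $\pm$ and lift $\kappa\in(0,1)$, adds the points
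$$a_j=a+\kappa u_\pm\pm\frac j{N_k}\tau_k,\qquad b_j=a_j-u_\pm\qquad(0\le j\le N_k).\tag{5.3}$$
Each new tile has its own source and the preceding source in its interior. Indeed, the relevant differences are $u_\pm$, $(1-\kappa)u_\pm$ and $u_\pm\mp\tau_k/N_k$.

The first step of the pass gains $c(u_\pm)-c((1-\kappa)u_\pm)$, which is nonnegative because $c$ is convex with minimum at $0$. The remaining steps gain $D_\pm$ in total.

Within the pass, $a_j\notin b_i+K$ for $j>i$, by (3.6). All its sources have the same height $\nu_k\cdot a+\kappa d_k$ in the direction $\nu_k$, and its tiles extend exactly $s_k$ above that height. Hence a following pass along line $k$ with lift $2s_k/d_k$ has all its sources outside these tiles.

*Step 3: blocks.* Block $k$ consists of $M_k=\lceil\varepsilon_k/s_k\rceil$ pairs of passes along line $k$, with signs $+$ and $-$ in turn. Its first pass has lift $2^{-k}$, and the others have lift $2s_k/d_k$. Concatenate the blocks.

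Each block gains at least $1$. Its small lifts add up to at most $4M_ks_k/r\le8\varepsilon_k/r$.

Let $z_k$ be the first source of block $k$. All sources of the block lie within $O(\varepsilon_k)$ of the segment $z_k+[0,1]\tau_k$, and the last lies within $O(\varepsilon_k)$ of $z_k$. Since $|\nu_k-\nu|\le\varepsilon_k$ and $s_k\le\varepsilon_k$, the sources $a$ and tiles $b+K$ of block $k$ satisfy
$$\nu\cdot a=\nu\cdot z_k+O(\varepsilon_k),\qquad \max_{y\in b+K}\nu\cdot y\le\nu\cdot z_k+O(\varepsilon_k).$$
The first lift of the next block gives
$$\nu\cdot(z_{k+1}-z_k)\ge r2^{-k-1}-O(\varepsilon_k).$$
For small $\varepsilon$, all sources of later blocks therefore lie above the tiles of block $k$, in the direction $\nu$, by at least $r2^{-k-3}$.

The points $z_k$ converge to some $z$. Put $b_*=z$ and $a_*=z+r\nu$. Then $a_*$ is interior to $b_*+K$ and lies above all the other tiles by at least $r$. For large $k$ the point $z_k$ is interior to $b_*+K$, and the total gain up to $z_k$ is at least $k-1$.

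*Step 4: thickening.* Return to $\mathbb R^n$. The differences $a_j-b_j$ and $a_j-b_{j+1}$ are interior to the original body, where $c$ is continuous. For each $i$, the closure of $\{a_j:j>i\}$ is compact and misses $b_i+K$. The distance from $a_*$ to these tiles is bounded below uniformly in $i$.

We can therefore replace the points by balls, with radii decreasing fast enough to preserve all these inclusions and exclusions and to change the $j$th gain by less than $2^{-j}$. The result is a ladder, contained in a cube whose size depends only on $K$. By Lemma 3.5, both (iii) and (iv) fail. ∎

*Remark.* The balls can be chosen so that every plan for these densities has its displacements in the interior of $K$ almost everywhere. The constraint is then inactive on the transported pairs, and it still destroys attainment.

## 6. The Single-Source Problem and Extensions

Theorems 4.9 and 4.10 of [1] concern one initial point. They assert that, for continuous $f$ and $l$, Lipschitz continuity of $\eta$ on its domain gives a Lipschitz verification function, obtained as a limit of smooth ones. The preceding results invalidate the proof but not this special statement. We now show that the statement is false as well.

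**Proposition 6.1.** *There is a problem with $n=2$, with $l$ smooth and $f$ Hölder continuous of every exponent below one, for which $\eta$ is Lipschitz on its domain, but some boundary $\delta_{y_1}-\delta_{y_0}\in\Sigma_{\mathscr C}$ has no Lipschitz verification function.*

*Proof.* No control is needed. Let $g(z)=z\log|z|$ for $|z|\le1$, and $g(z)=0$ otherwise. Let $\kappa$ be smooth and supported in $(0,1)$, with $\kappa(1/2)=\log2$.

The equation $\dot z=\kappa'(t)g(z)$ has unique solutions. Its flow from time $0$ is $z\mapsto z|z|$ on $[-1,1]$ at $t=1/2$, and is the identity at $t=1$. Apply this motion, shifted in time, as follows.

| Time interval | Quantity moved | Quantity fixed |
|---|---|---|
| $[0,1]$ | $x_1$ | $x_2$ |
| $[2,3]$ | $x_1-x_2$ | $x_1+x_2$ |
| $[3,4]$ | $x_2$ | $x_1$ |

At other times put $f=0$. Let $l=-\chi'(t)\sin x_1$, where $\chi$ is smooth, equal to $0$ for $t\le1$ and to $1$ for $t\ge2$. Take $A\supset[-1,1]^2\times[0,4]$.

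Label each trajectory by its position $x$ at integer times. Its cost between times $s$ and $t$ is $-(\chi(t)-\chi(s))\sin x_1$. When $\chi(t)\ne\chi(s)$, either one endpoint equals $x$, or the fixed quantities in the table determine $x_1$ linearly from the two endpoints. So $\eta$ is Lipschitz in the endpoints, uniformly in $s$ and $t$. Since $f$ and $l$ are bounded, it is Lipschitz on its whole domain.

Let $y_0$ and $y_1$ be the origin at times $0$ and $4$, so that $\eta(y_0,y_1)=0$. Follow the trajectory labelled $0$, and then jump:

- at time $1/2$, to the trajectory labelled $(\varepsilon,0)$;
- at time $5/2$, to the trajectory labelled $(0,\varepsilon)$;
- at time $7/2$, back to the trajectory labelled $0$.

The jumps have total length at most $4\varepsilon^2$, and the cost is $-\sin\varepsilon$. A verification function with Lipschitz constant $k$ would give
$$0=\psi(y_1)-\psi(y_0)\le-\sin\varepsilon+4k\varepsilon^2,$$
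which is false for small $\varepsilon$. ∎

For Lipschitz dynamics, Lipschitz verification functions are governed by the calmness theory of Clarke and Vinter [12], which this example does not affect.

Three cases are not decided here:

- discontinuous support for nonlinear systems whose velocity sets have empty interior;
- the two-instant problem for nonlinear systems;
- the case $n=1$ of Theorem 4.1 when $L$ is affine in $v$, not null, and has coefficients that are not Lipschitz.

Proposition 3.1 and Theorem 3.3 apply in all three.

## Appendix I: Proof of Lemma 4.2

(i) The convex sets $V(y)$ vary continuously in the Hausdorff metric, which gives both openness statements. Compactness of the probability measures on $\Omega$ makes $L$ lower semicontinuous.

Let $v\in\operatorname{int}V(y)$, and let $\mu$ attain $L(y,v)$. A fixed ball about $v$ lies in $V(y')$ for $y'$ near $y$. As $(y',v')\to(y,v)$, the velocity $\int f(y',u)\,d\mu$ tends to $v$. Mixing $\mu$ with a vanishing proportion of another measure therefore produces the velocity $v'$ exactly, at cost $L(y,v)+o(1)$. This is upper semicontinuity.

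(ii) By (i), the segment is eventually a trajectory with $\int L\,dt=h\hat L(y,\zeta)+o(h)$. For the lower bound, write $\zeta=\zeta_t(v,1)$ and average an optimal relaxed control over time. With the data frozen at $y$, the averaged measure has velocity $v+o(1)$, and the mean cost changes by $o(1)$. The mean cost is thus at least $L(y,v+o(1))-o(1)$. Finally, $L(y,\cdot)$ is continuous at $v$.

(iii) Freeze $f$ at $a$, and use uniform continuity and the convexity of $V(a)$.

(iv) Mollifications $\omega_\delta$ inherit the hypothesis on smaller balls. Their circulation around the triangle is $\tfrac12h^2\,d\omega_\delta(\zeta,\zeta')+o(h^2)$. So the bilinear form $d\omega_\delta$ vanishes on the open set $O$, and hence vanishes identically. Let $\delta\to0$. ∎

## Appendix II: Proof of Lemma 5.2

We show that the bends along the edges of a polygon approximating $K$ have a sum bounded below, while the sum of the depths can be made arbitrarily small.

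Choose $w\in\operatorname{int}K$ with $c(w)>0$. Lowering a supporting affine function at $w$ by $c(w)/2$ gives $\gamma>0$ and $p\in\mathbb R^2$ with
$$c(v)\ge\gamma\,(p\cdot v-1)_+,\qquad p\cdot w>1 .$$

Let $P\subset\operatorname{int}K$ be a convex polygon containing $w$ and the disc of radius $r$. List its vertices $v_i$ counterclockwise. Let the edge $[v_i,v_{i+1}]$ lie on the line $\{\nu_i\cdot v=d_i\}$, where $\nu_i$ is the outer unit normal. Then $d_i\ge r$. Write $\tau_i=J\nu_i$, where $J$ is the counterclockwise rotation through a right angle. Let $B_i$ and $s_i$ be the bend and depth of this line.

*The sum of the bends.* The points $\nu_i/d_i$ are the vertices of the polar polygon $P^\circ$. Both $\nu_{i-1}/d_{i-1}$ and $\nu_i/d_i$ have inner product $1$ with $v_i$. Hence, for some $\kappa_i\ge0$,
$$\frac{\nu_i}{d_i}-\frac{\nu_{i-1}}{d_{i-1}}=\kappa_iJv_i,\qquad\text{that is,}\qquad \frac{\tau_{i-1}}{d_{i-1}}-\frac{\tau_i}{d_i}=\kappa_iv_i .$$
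Choose subgradients $G_i\in\partial c(v_i)$. Each chord extends beyond its edge at both ends, so $B_i\ge(G_{i+1}-G_i)\cdot\tau_i$. Also $G_i\cdot v_i\ge c(v_i)$, because $c(0)=0$. Summation by parts gives
$$\sum_i\frac{B_i}{d_i}\ \ge\ \sum_i\kappa_i\,G_i\cdot v_i\ \ge\ \gamma\sum_i\kappa_i\,(p\cdot v_i-1)_+ .\tag{A1}$$

The $i$th edge of $P^\circ$ has length $\kappa_i|v_i|$, and $p$ lies at signed distance $(p\cdot v_i-1)/|v_i|$ beyond its line. The last sum in (A1) is therefore twice the area of $\operatorname{co}(P^\circ\cup\{p\})\setminus P^\circ$.

Now $P^\circ$ contains $K^\circ$ and lies in the half-plane $\{z:z\cdot w\le1\}$. So this area is at least the area of
$$\operatorname{co}(K^\circ\cup\{p\})\cap\{z:z\cdot w>1\},$$
which is positive and independent of $P$. Thus $\sum B_i\ge B_0$ for a constant $B_0>0$ independent of $P$.

*The sum of the depths.* Inscribe a polygon in $\partial K$, cutting $\partial K$ into arcs of lengths $\ell_i$ with chords of lengths $e_i$. The depth over the $i$th chord is at most $\frac12\sqrt{\ell_i^2-e_i^2}$. By the Cauchy–Schwarz inequality, the depths add up to at most
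$$\Big(\tfrac12\sum\ell_i\Big)^{1/2}\Big(\sum(\ell_i-e_i)\Big)^{1/2}.$$
This tends to zero with the mesh.

Take a fine inscribed polygon and contract it slightly toward $0$. We obtain a polygon $P$ as above with $\sum s_i<\varepsilon\min(1,B_0)$. Every $s_i$ is then less than $\varepsilon$, and $\sum s_i<\varepsilon\sum B_i$. Hence $B_i>s_i/\varepsilon$ for some $i$. ∎
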